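# Distribution-free identification of a memoryless cascade system and the shape of the noise

Claude

*Autonomous unpublished manuscript*

A memoryless cascade is considered whose first subsystem has an arbitrary integrable, invertible characteristic and is disturbed by additive independent noise with zero mean and a density. For any Borel family of such noise distributions, a necessary and sufficient condition is given for the regression inversion and the optimal second submodel to have estimates consistent in probability for all these systems. For noise of known shape and unknown scale, such estimates exist if the noise is Laplace or bounded, and do not exist if it is Gaussian, logistic or centred exponential.

## 1. Introduction and preliminaries

We consider the cascade of Greblicki and Krzyżak (1979). The first subsystem has an input $U$ and an output $X$, both in $R^p$. The second has an additional input $V\in R^s$ and an output $Y$, which we take to be scalar. Submodel $M1$ maps $u$ to $\xi$, submodel $M2$ maps $(\xi,v)$ to $\eta$, and the pair is judged by $Q=E\|\xi-X\|^2+E|\eta-Y|^2$. Let $\Phi$ be the regression of $X$ on $U$, and $\Psi$ that of $Y$ on $(U,V)$. Those authors showed that, for invertible $\Phi$, the optimal submodels are

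$$\xi=\Phi(u),\qquad \eta=\psi(\xi,v)=\Psi(\Phi^{-1}(\xi),v). \tag{1.1}$$

They estimated $\Phi^{-1}$ by a pseudo-inversion of a kernel estimate and proved consistency for a continuous $\Phi$ on a compact set.

For $M1$ such restrictions proved to be superfluous. Stone (1977), Devroye and Wagner (1980) and Spiegelman and Sacks (1980) gave regression estimates consistent for all distributions, and Greblicki, Krzyżak and Pawlak (1984) studied the pointwise version. We ask whether the same is true of $M2$, that is, whether invertibility alone makes the inversion estimable. The closest results known to us assume much more. Okuno and Imaizumi (2021) invert bi-Lipschitz regressions. Mammen, Rothe and Schienle (2012) and Wu *et al.* (2026) regress on an estimated covariate, assuming smoothness and a first-stage error uniformly smaller than the bandwidth.

The answer depends on the shape of the noise. We assume that

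$$X=\Phi(U)+Z, \tag{1.2}$$

where $Z$ is independent of $U$ and its distribution belongs to a given family $\mathcal N$. Each member of $\mathcal N$ has a density and zero mean. A system is *admissible* if (1.2) holds with a Borel $\Phi$, $E\|\Phi(U)\|<\infty$ and $E|Y|<\infty$. The distribution of $(U,V)$ is arbitrary. We call $\Phi$ *invertible* if $\Phi^{-1}(\Phi(U))=U$ almost surely for some Borel function $\Phi^{-1}$. For any admissible system put

$$\psi(\xi,v)=E\{Y\mid\Phi(U)=\xi,\ V=v\}.$$

This agrees with (1.1) in the invertible case.

Estimates are Borel functions of their argument and of independent observations $(U_i,V_i,X_i,Y_i)$. Those of $\Phi$ and $\Phi^{-1}$ use only $(U_i,X_i)$. We allow a fixed number of samples of size $n$, which merely changes the indexing. Estimates $G_n$ of $\Phi^{-1}$ and $\psi_n$ of $\psi$ are *consistent* if, respectively,

$$G_n(\Phi(U))\xrightarrow{p}U,\qquad \psi_n(\Phi(U),V)\xrightarrow{p}\psi(\Phi(U),V),$$

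where $(U,V)$ is independent of the observations. By dominated convergence this is implied by pointwise consistency, so our negative results exclude the latter too.

Let $\mathcal P$ be the Polish space of probability measures on $R^p$ with the weak topology. Write $\delta_0$ for the unit mass at the origin, $\gamma_\sigma$ for the centred normal distribution with covariance $\sigma^2I$, and $m(W)=\int\|w\|W(dw)$. The topology is induced by the distance $\rho$ between characteristic functions in $L^2(\gamma_1)$. Minkowski's inequality gives

$$\rho(N*W,N)\le m(W). \tag{1.3}$$

**Definition 1**
Let $0<\alpha<1$. A closed set $F\subset\mathcal P$ is *$\alpha$-rigid* if there is an $\varepsilon>0$ such that, for all $W\in\mathcal P$,

$$N\in F,\quad m(W)\le\varepsilon,\quad N*W\in\mathcal N\quad\text{imply}\quad W\{0\}\ge1-\alpha .$$

The set $F$ need not be contained in $\mathcal N$. Our condition is

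$$\textit{for every }\alpha\in(0,1),\ \mathcal N\textit{ is covered by countably many }\alpha\textit{-rigid sets.} \tag{R}$$

Its meaning is as follows. A small and rapid oscillation of $\Phi$ looks like additional noise with some distribution $W$. It hardly affects an estimate of $\Phi$, but it moves a fraction $1-W\{0\}$ of the signal to other arguments of $\Phi^{-1}$. Condition (R) limits the fraction that can be moved unnoticed.

Sufficiency of (R) is shown in §§ 2 and 3. Necessity, for Borel families, is shown in § 4, which ends with the main result, Theorem 4. Particular families are examined in §§ 5 and 6.

## 2. Submodel $M1$

To identify $M2$ we need an estimate of $M1$ together with a bound on its error. The bound has to hold only for most inputs, as in the average coverage of Wahba (1983). Barber (2020) showed that shrinking intervals cannot be valid for all distributions at each sample size. Here validity is asymptotic and the noise is restricted to $\mathcal N$. Countable unions of weakly closed sets were used for consistent testing by Dembo and Peres (1994); see also Boeken *et al.* (2026).

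**Theorem 1** (error bound for $\Phi_n$)
If (R) holds, there are an estimate $\Phi_n$ and a statistic $r_n\in[0,1]$ such that, for every admissible system,

$$r_n\xrightarrow{p}0\quad\text{and}\quad P\{\|\Phi_n(U)-\Phi(U)\|>r_n\}\to0. \tag{2.1}$$

*Proof.* From a first sample compute the window kernel estimate $\Phi_n$ with bandwidth $n^{-1/(2p)}$. By Devroye and Wagner (1980), $E\|\Phi_n(U)-\Phi(U)\|\to0$ whenever $E\|X\|<\infty$. Let $W_n$ be the conditional distribution of $\Phi(U)-\Phi_n(U)$ given this sample. Then $m(W_n)\xrightarrow{p}0$.

Let $N$ be the distribution of $Z$. The residuals $X_i-\Phi_n(U_i)$ in a second sample are conditionally independent with distribution $N*W_n$. Their empirical distribution $H_n$ satisfies $E\rho^2(H_n,N*W_n)\le1/n$. Hence, using (1.3),

$$P\{\rho(H_n,N*W_n)<n^{-1/4}\}\to1,\qquad \rho(H_n,N)\xrightarrow{p}0. \tag{2.2}$$

By (R) there are sets $F_1,F_2,\dots$, with $F_j$ being $\alpha_j$-rigid with constant $\varepsilon_j$, such that each member of $\mathcal N$ lies in sets $F_j$ with arbitrarily small $\alpha_j$. For $H\in\mathcal P$ and $t>0$ define

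$$C_j(H,t)=\{W:\ m(W)\le\varepsilon_j,\ \rho(N'*W,H)<t\text{ for some }N'\in F_j\},$$

$$a_j(H,t)=\sup\{r\in[0,1/j]:\ W\{\|w\|>r\}>2\alpha_j\text{ for some }W\in C_j(H,t)\},$$

where $\sup\emptyset=0$. Each $a_j$ is lower semicontinuous in $H$, and therefore measurable. We take

$$r_n=\sup_j a_j(H_n,n^{-1/4}).$$

We claim that $a_j(H,t)\to0$ as $H\to N$ and $t\to0$, for every $j$. Otherwise there are $r>0$, $N^k\in F_j$ and $W^k$ such that

$$m(W^k)\le\varepsilon_j,\qquad W^k\{\|w\|\ge r\}>2\alpha_j,\qquad N^k*W^k\to N.$$

The sequence $W^k$ is tight, and hence so is $N^k$. Along a subsequence they converge to some $W$ and $N'\in F_j$. Then $N'*W=N\in\mathcal N$, $m(W)\le\varepsilon_j$ and $W\{\|w\|\ge r\}\ge2\alpha_j$, contrary to rigidity. Since $a_j\le1/j$, the claim and (2.2) give $r_n\xrightarrow{p}0$.

Now fix $j$ with $N\in F_j$. With probability tending to one, $W_n\in C_j(H_n,n^{-1/4})$ and $r_n<1/j$. On this event $W_n\{\|w\|>r\}\le2\alpha_j$ for all $r\in(r_n,1/j]$, and so also for $r=r_n$. The upper limit of the probability in (2.1) is thus at most $2\alpha_j$, which can be made arbitrarily small. □

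## 3. Submodel $M2$

Let $\Phi_n$ and $r_n\in[0,1]$ satisfy (2.1). Put $q=p+s$ and

$$K(t)=\max(0,1-\|t\|),\qquad h_n=\max(r_n^{1/2},\,n^{-1/(2q)}).$$

For a further independent sample let $\widehat T_i=(\Phi_n(U_i),V_i)$. Our estimate of $M2$ is

$$\psi_n(t)=\frac{\sum_{i=1}^nY_iK\big((t-\widehat T_i)/h_n\big)}{\sum_{i=1}^nK\big((t-\widehat T_i)/h_n\big)},\qquad t=(\xi,v), \tag{3.1}$$

with $0/0=0$. The covering argument below goes back to Devroye and Wagner (1980) and Spiegelman and Sacks (1980).

**Theorem 2** (consistency of $\psi_n$)
Estimate (3.1) is consistent for every admissible system for which (2.1) holds, whether or not $\Phi$ is invertible.

*Proof.* Let $T=(\Phi(U),V)$ have distribution $\mu$, let $T_i=(\Phi(U_i),V_i)$, and put

$$k_n(t)=\int K((t-x)/h_n)\,\mu(dx).$$

If $D$ has diameter at most $h_n/2$, then $k_n\ge\mu(D)/2$ on $D$, so that $\int_Dd\mu/k_n\le2$. Covering a ball by such sets, we get for all $x$ and $R$

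$$\int_{\|t-x\|\le R}\frac{\mu(dt)}{k_n(t)}\le c\,(1+R/h_n)^q, \tag{3.2}$$

where $c$ depends only on $q$. Define

$$S_n(Y)=\frac1{nk_n(T)}\sum_{i=1}^nY_iK\big((T-T_i)/h_n\big),$$

and define $\widehat S_n(Y)$ in the same way with $\widehat T_i$ in place of $T_i$. Then $\psi_n(T)=\widehat S_n(Y)/\widehat S_n(1)$.

The two kernels in the $i$th terms differ by at most $\min(1,\|\widehat T_i-T_i\|/h_n)$, and both vanish unless $T$ is within $h_n$ of $T_i$ or $\widehat T_i$. By (3.2),

$$E|\widehat S_n(Y)-S_n(Y)|\le2^{q+1}c\,E\{|Y_1|\min(1,\|\widehat T_1-T_1\|/h_n)\}.$$

This tends to zero, because $\|\widehat T_1-T_1\|/h_n\le r_n^{1/2}$ with probability tending to one.

It remains to show that $S_n(Y)\xrightarrow{p}\psi(T)$, which includes the case $Y=1$. By (3.2), $E|S_n(Y)|\le2^qc\,E|Y|$. We may therefore restrict $Y$ to a dense subset of $L^1$. We take the variables $Y'-E\{Y'|T\}+g(T)$ with $Y'$ bounded and $g$ bounded and Lipschitz, for which $\psi=g$.

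Given $h_n$ and $T=t$, the mean of $S_n(Y)$ is then $\psi(t)+O(h_n)$, and its variance is at most a constant times $1/(nk_n(t))$. Finally $h_n\xrightarrow{p}0$, while (3.2) and $nh_n^q\ge n^{1/2}$ give $nk_n(T)\xrightarrow{p}\infty$. □

## 4. Estimate of the regression inversion $\Phi^{-1}$

In this section $U$ is uniform on $A=[0,1)^p$, and $g_n$ is the first coordinate of an estimate $G_n$. We shall prove the following.

**Theorem 3** (necessity of (R))
Let $\mathcal N$ be a Borel subset of $\mathcal P$. If some estimate $G_n$ is consistent for all admissible systems with invertible $\Phi$ and $U$ uniform on $A$, then (R) holds.

We confront the estimate with a sequence of systems for which it is supposed to work, and pass to a limit; compare Morvai, Kulkarni and Nobel (1999). Randomizing the regression is a device familiar from Devroye (1982), and disguising noise as a part of the regression also underlies Barber (2020). The additional difficulty here is that all the systems, including the limit, must be invertible and have their noise in $\mathcal N$.

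Two published results are needed.

* *Isomorphism theorem* (Kechris 1995, Theorem 17.41). Two non-atomic Borel probability measures on standard Borel spaces are carried onto each other by a Borel bijection.
* *Solecki's theorem* (Solecki 1994). Let a family of closed subsets of a Polish space be given. An analytic set which cannot be covered by countably many of them contains a $G_\delta$ set which cannot be so covered.

### A modification of the characteristic

For $0<b<a$ and $0<\beta<1/8$ put $S=a\mathbb Z^p+[0,b)^p$ and $J=[0,\beta)^p$. Let $\Gamma:A\to S^c$ be a Borel bijection carrying the uniform distribution to $\gamma_1$ conditioned on $S^c$. For $\phi\in L^1(A;R^p)$ define, with coordinatewise integer parts,

$$\phi'(u)=\begin{cases}a\lfloor\phi(u)/a\rfloor+bu,&u\notin J,\\ \Gamma(u/\beta),&u\in J.\end{cases} \tag{4.1}$$

Thus the bulk of the signal is squeezed into $S$, and a small cube of inputs occupies the rest of the space.

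**Lemma 1**
The function $\phi'$ is invertible, $\phi'(U)$ has a density, and

$$\|\phi'-\phi\|_1\le a\sqrt p+\int_J\|\phi(u)\|\,du+c(a,b)\beta^p. \tag{4.2}$$

If $\theta\in R^p$ and $G_n$ is consistent for a system with characteristic $\theta+\phi'$, then for this system and every integrable $f$,

$$\int_{S^c}P\{g_n(\theta+x)\ge1/4\}f(x)\,dx\to0. \tag{4.3}$$

*Proof.* Outside $J$ the value $\phi'(u)$ lies in $S$, and $bu$ is its remainder modulo $a$. On $J$ the function is injective with values in $S^c$. This gives invertibility, and shows that preimages of null sets are null. Outside $J$, the points $\phi(u)$ and $\phi'(u)$ lie in one cube of side $a$, which gives (4.2).

The inversion maps $S^c$ into $J$, so consistency yields (4.3) when $f$ is the density of $\phi'(U)$. That density is positive almost everywhere on $S^c$. The probabilities in (4.3) therefore tend to zero locally in measure on $S^c$, and (4.3) follows for every integrable $f$. □

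### Random characteristics

Let $\Omega=[0,1]^{\mathbb N}$ carry the product uniform measure and let $\mathcal L=L^1(\Omega\times A;R^p)$. We regard $\Phi\in\mathcal L$ as a random characteristic. By $\mathcal L_0$ we denote those which depend on finitely many coordinates of $\omega\in\Omega$.

For $\phi\in L^1(A;R^p)$ let

$$\iota(\phi)=\inf_g\int_A\|g(\phi(u))-u\|\,du,$$

where $g$ ranges over Borel maps into $[0,1]^p$. Then $\iota(\phi)=0$ if and only if $\phi$ is invertible. Lipschitz maps give the same infimum, so $\iota$ is upper semicontinuous. For $\Phi\in\mathcal L$, let $\iota(\Phi)$ be the mean of $\iota(\Phi(\omega,\cdot))$. By Fatou's lemma this is upper semicontinuous on $\mathcal L$.

Take independent $\omega$, $\Theta\sim\gamma_1$, $\zeta\sim W$, $Z_i\sim M$ and uniform $U_0,U_1,\dots$. Let $L_n(\Phi,M,W)$ be the joint distribution of a test pair and a sample,

$$\big(U_0,\ \Theta+\Phi(U_0)+\zeta\big),\qquad \big(U_i,\ \Theta+\Phi(U_i)+Z_i\big),\quad i=1,\dots,n .$$

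With $g_n$ computed from this sample, and $U_0^{(1)}$ the first coordinate of $U_0$, put

$$R_n(\Phi,M,W)=P\{|g_n(\Theta+\Phi(U_0)+\zeta)-U_0^{(1)}|>1/4\}.$$

This is the $L_n$-measure of a fixed Borel set. Write $d(P,P')=\sup_B|P(B)-P'(B)|$. We use three properties of $L_n$.

* (P1) $L_n$ is jointly continuous on $\mathcal L\times\mathcal P\times\mathcal P$ for weak convergence.
* (P2) $d(L_n(\Phi,M,W),L_n(\Phi,M',W'))\le n\,d(M,M')+d(W,W')$.
* (P3) If $M$ has a density, then $d(L_n(\Phi',M*\gamma_\tau,W*\gamma_\tau),L_n(\Phi,M,W))\to0$ as $\|\Phi'-\Phi\|_1\to0$ and $\tau\to0$. The value $\tau=0$, with $\gamma_0=\delta_0$, is allowed.

The first two are immediate. For (P3), the vector $(\Theta+\zeta,\Theta+Z_1,\dots,\Theta+Z_n)$ has a density. Condition on $\omega$, the inputs and the added normal variables. The two distributions become translates of this density, by vectors whose difference tends to zero in probability, and translation is continuous in $L^1$.

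The next lemma says that a consistent estimate can be made to fail at a perturbed test point.

**Lemma 2**
Let $G_n$ be as in Theorem 3, $M\in\mathcal N$ and $W\{0\}<1-\alpha$. Every neighbourhood of $\Phi\in\mathcal L_0$ contains a $\Phi'\in\mathcal L_0$ such that

$$\liminf_{n}R_n(\Phi',M,W)\ge\alpha/2.$$

*Proof.* Since $W$ has countably many atoms, $W(a\mathbb Z^p)=W\{0\}$ for all but countably many $a$. Take such an $a$, small, and then $b<a$ with

$$W(a\mathbb Z^p+(-b,b)^p)<1-\alpha.$$

Apply (4.1) for every $\omega$. By (4.2), $\Phi'$ lies in the given neighbourhood if $a$ and then $\beta$ are small enough.

If $U_0^{(1)}\ge1/2$, then $\Phi'(U_0)\in S$. Hence the event

$$E=\{U_0^{(1)}\ge1/2,\ \ \Phi'(U_0)+\zeta\notin S\}$$

has probability at least $\alpha/2$. Given $\omega$ and $\Theta$, the vector $\Phi'(U_0)+\zeta$ has a density and is independent of the sample. The sample comes from an admissible invertible system. By (4.3) and dominated convergence,

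$$P\big(E\cap\{g_n(\Theta+\Phi'(U_0)+\zeta)\ge1/4\}\big)\to0.$$

On the remainder of $E$ the error exceeds $1/4$. □

The perturbation can now be transferred from the noise to the characteristic.

**Lemma 3**
Let $\Phi\in\mathcal L_0$, let $M=N*W$ have a density, and let $m(W)<\infty$. For every $n$ and $\eta>0$ there are $\Phi^*\in\mathcal L_0$ and $\varepsilon>0$ such that $\|\Phi^*-\Phi\|_1<m(W)+\eta$, $\iota(\Phi^*)<\eta$, and

$$d\big(L_n(\Phi^*,N',W'),L_n(\Phi,M,W)\big)<\eta$$

whenever $\rho(N',N)\le\varepsilon$ and $m(W')\le\varepsilon$.

*Proof.* Divide $A$ into equal dyadic cubes, and let $\bar\Phi$ be obtained by averaging $\Phi$ over each cube. By (P3), we can take the cubes and $\tau>0$ so small that

* $\|\bar\Phi-\Phi\|_1+m(\gamma_\tau)<\eta$, and the cubes have diameter less than $\eta$;
* $U_0,\dots,U_n$ fall into distinct cubes with probability greater than $1-\eta/3$;
* $d(L_n(\bar\Phi,M*\gamma_\tau,W*\gamma_\tau),L_n(\Phi,M,W))<\eta/3$.

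Using new coordinates of $\omega$, generate an independent $\zeta_C\sim W*\gamma_\tau$ for each cube $C$, and put $\Phi^*=\bar\Phi+\zeta_C$ on $C$. The bound on $\|\Phi^*-\Phi\|_1$ is clear. Almost surely $\Phi^*$ takes distinct constant values on the cubes, so $\iota(\Phi^*)<\eta$.

Inputs in distinct cubes receive independent $\zeta_C$. Therefore, for all $N'$ and $W'$,

$$d\big(L_n(\Phi^*,N',W'),\,L_n(\bar\Phi,\,N'*W*\gamma_\tau,\,W'*W*\gamma_\tau)\big)<\eta/3 .$$

As $N'\to N$ and $W'\to\delta_0$ weakly, Scheffé's theorem gives $N'*W*\gamma_\tau\to M*\gamma_\tau$ and $W'*W*\gamma_\tau\to W*\gamma_\tau$ in total variation. By (P2), a small $\varepsilon$ makes the remaining distance less than $\eta/3$. □

*Proof of Theorem 3.* Suppose that $\mathcal N$ cannot be covered by countably many $\alpha$-rigid sets. Solecki's theorem gives a $G_\delta$ set $\mathcal G\subset\mathcal N$ with the same property. Delete from $\mathcal G$ all relatively open subsets which can be so covered. By the Lindelöf property their union can be covered too. What remains, again denoted by $\mathcal G$, is a non-empty $G_\delta$ set in which no non-empty relatively open subset has an $\alpha$-rigid closure in $\mathcal P$. Fix a complete metric on $\mathcal G$.

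Put $\eta_k=\alpha2^{-k-5}$. We construct

* triples $s_k=(\Phi_k,M_k,W_k)$ and increasing integers $n_k$;
* closed balls $B_k\subset\mathcal L$ of positive radius, with centres $\Phi_k^*\in\mathcal L_0$;
* non-empty relatively open sets $O_k\subset\mathcal G$, measures $N_k\in\mathcal P$, and numbers $\varepsilon_k\in(0,1/k)$.

They will have the following properties.

1. $R_{n_k}(s_k)>\alpha/4$.
2. For $k\ge2$, $d(L_{n_{k-1}}(s_k),L_{n_{k-1}}(s_{k-1}))<2\eta_{k-1}$.
3. $d(L_{n_k}(\Phi_k^*,N',W'),L_{n_k}(s_k))<\eta_k$ whenever $\rho(N',N_k)\le\varepsilon_k$ and $m(W')\le\varepsilon_k$.
4. $\Phi_k\in B_{k-1}$, $B_k\subset B_{k-1}$, the radius of $B_k$ is at most $1/k$, and $\iota<1/k$ on $B_k$.
5. $O_k$ has diameter at most $1/k$, its closure in $\mathcal G$ lies in $O_{k-1}$, and $\rho(\cdot,N_k)\le\varepsilon_k/2$ on $O_k$.

Start with $\Phi_0^*=0$, the unit ball $B_0$, $O_0=\mathcal G$, $\varepsilon_0=1$ and $n_0=0$. At step $k$, let $r$ be the radius of $B_{k-1}$. The closure of $O_{k-1}$ in $\mathcal P$ is not $\alpha$-rigid. It therefore contains an $N_k$ for which some $W_k$ satisfies

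$$M_k=N_k*W_k\in\mathcal N,\qquad W_k\{0\}<1-\alpha,\qquad m(W_k)<\min(r/3,\varepsilon_{k-1}/2).$$

For $k\ge2$, property 5 and (1.3) give $\rho(M_k,N_{k-1})\le\varepsilon_{k-1}$. Hence property 3 of the preceding step applies to $(\Phi_{k-1}^*,M_k,W_k)$.

By Lemma 2 choose $\Phi_k$ within $r/3$ of $\Phi^*_{k-1}$, and $n_k>n_{k-1}$, so that property 1 holds. By (P3), taking $\Phi_k$ close enough to $\Phi_{k-1}^*$ also secures property 2.

Next apply Lemma 3 to $s_k$ and $n_k$, with $\eta<\min(\eta_k,r/3,1/k)$. It gives $\Phi_k^*$ in the interior of $B_{k-1}$, and $\varepsilon_k$ satisfying property 3. Upper semicontinuity of $\iota$ provides $B_k$. Since $N_k$ lies in the closure of $O_{k-1}$, we can choose $O_k$ satisfying property 5. This completes the step.

By completeness there are $\Phi\in\bigcap B_k$ and $N\in\bigcap O_k\subset\mathcal N$. We have $\iota(\Phi)=0$ and $s_k\to(\Phi,N,\delta_0)$. A distribution $L_n$ is a marginal of each later one, so property 2 gives

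$$d(L_{n_k}(s_j),L_{n_k}(s_k))\le\sum_{i\ge1}2\eta_i=\alpha/16\qquad(j>k).$$

Total variation distance is weakly lower semicontinuous. Letting $j\to\infty$ and using (P1) and property 1, we obtain

$$R_{n_k}(\Phi,N,\delta_0)>\alpha/8\quad\text{for all }k.$$

However, for almost every $\omega$ and every $\theta$, the characteristic $\theta+\Phi(\omega,\cdot)$ is integrable and invertible, and the noise $N$ belongs to $\mathcal N$. Consistency and dominated convergence give $R_n(\Phi,N,\delta_0)\to0$, a contradiction. □

Theorems 1–3 together give our main result.

**Theorem 4** (distribution-free identification)
Let $\mathcal N$ be a Borel family of distributions with densities and zero mean. The following are equivalent.

(a) Some estimate of $\Phi^{-1}$ is consistent for all admissible systems with invertible $\Phi$.

(b) Some estimate of submodel $M2$ is consistent for all admissible systems with invertible $\Phi$.

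(c) Some estimate $\Phi_n$ and statistic $r_n\in[0,1]$ satisfy (2.1) for all admissible systems.

(d) Condition (R) holds.

If (R) fails, then (a) and (b) fail even when $U$ is known to be uniform on $A$. The implications from (d) to the other statements hold for every $\mathcal N$, Borel or not.

*Proof.* Theorems 1 and 2 show that (d) implies (c) and that (c) implies (b). To get (a) from (b), apply $\psi_n$ to the artificial observations $V_i=0$, $Y_i=\arctan U_i^{(j)}$, for each coordinate $j$. Take the tangent of the result, or zero if the result is outside $(-\pi/2,\pi/2)$. This reduction leaves the distribution of $U$ unchanged. Theorem 3 closes the circle. □

**Remark 1**
Nothing is gained by demanding that $\Phi$ be one-to-one everywhere. An invertible $\Phi$ on $A$ becomes a Borel bijection of $A$ onto $R^p$ after a change on an uncountable null set, and the distribution of the observations is unaffected.

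## 5. Noise of unknown scale or shape

A vector $Z$ is *self-decomposable* if, for each $c\in(0,1)$, it is distributed as $cZ+\zeta_c$ with $\zeta_c$ independent of $Z$. Such a distribution is infinitely divisible, so its characteristic function has no zeros (Sato 1999, §§ 7 and 15). Hence the distribution $W_c$ of $\zeta_c$ is unique. The semigroup in the next proof was studied by Urbanik (1972).

**Theorem 5** (unknown scale)
Let $Z$ have a density and zero mean. Let $\mathcal N$ consist of the distributions of $\sigma Z$, where $\sigma$ ranges over a non-degenerate interval $I\subset(0,\infty)$. Then (a)–(d) fail if and only if $Z$ is self-decomposable and

$$\liminf_{c\uparrow1}W_c\{0\}<1. \tag{5.1}$$

*Proof.* The family is $\sigma$-compact, hence Borel.

Let $Z$ be self-decomposable. Characteristic functions show that $W_c\to\delta_0$ as $c\uparrow1$. The variables $\zeta_c=E\{cZ+\zeta_c\mid\zeta_c\}$ are uniformly integrable, so $m(W_c)\to0$. Under (5.1) there are $\alpha>0$ and $c_k\uparrow1$ with $W_{c_k}\{0\}<1-\alpha$. For $\sigma$ interior to $I$, the vector $(\sigma/c_k)Z$ is distributed as $\sigma Z+(\sigma/c_k)\zeta_{c_k}$. Hence no $\alpha$-rigid set contains the distribution of $\sigma Z$, and (R) fails.

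Conversely, let (R) fail. Then, for some $\alpha$ and some compact interval $I'\subset I$, the distributions of $\sigma Z$, $\sigma\in I'$, form a closed set which is not $\alpha$-rigid. So there are $\sigma_k\in I'$, $\sigma_k'\in I$ and vectors $w_k$ independent of $Z$ such that

$$\sigma_k'Z\overset{d}{=}\sigma_kZ+w_k,\qquad E\|w_k\|\to0,\qquad P\{w_k=0\}<1-\alpha.$$

Since $Ew_k=0$, Jensen's inequality and the triangle inequality give

$$\sigma_kE\|Z\|\le\sigma_k'E\|Z\|\le\sigma_kE\|Z\|+E\|w_k\|.$$

Thus $c_k=\sigma_k/\sigma'_k\le1$ and $c_k\to1$. If $c_k=1$, the characteristic function of $w_k$ would equal one near the origin, forcing $w_k=0$. Hence $c_k<1$.

The numbers $c\in(0,1]$ for which the distribution of $cZ$ is a convolution factor of that of $Z$ form a multiplicative semigroup. By tightness it is closed in $(0,1]$. It contains the powers of all $c_k$, and these are dense. So $Z$ is self-decomposable, and $W_{c_k}\{0\}=P\{w_k=0\}<1-\alpha$. □

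For $p=1$ we obtain the following examples.

| Noise | Characteristic function of $W_c$ | $W_c\{0\}$ | Distribution-free estimate of $M2$ |
|---|---|---|---|
| Gaussian | $\exp(-(1-c^2)t^2/2)$ | $0$ | does not exist |
| logistic | $\sinh(\pi ct)/(c\sinh\pi t)$ | $0$ | does not exist |
| centred exponential | $e^{-i(1-c)t}\,[c+(1-c)/(1-it)]$ | $0$ | does not exist |
| Laplace | $c^2+(1-c^2)/(1+t^2)$ | $c^2$ | exists |
| bounded, e.g. uniform | not self-decomposable | – | exists |

The logistic entry is a characteristic function because $\pi t/\sinh\pi t=\prod_k(1+t^2/k^2)^{-1}$ and each factor is of Laplace type. A bounded non-degenerate distribution is never infinitely divisible.

A completely known noise distribution satisfies (R), since $N*W=N$ forces $W=\delta_0$. When only the variance is known, the answer turns on an extra moment.

**Theorem 6** (known variance, unknown shape)
Let $\mathcal N$ consist of all distributions with a density, zero mean and $E\|Z\|^2=1$. Then (a)–(d) fail. They hold for the subfamily in which $E\|Z\|^r<\infty$ for some $r>2$, where neither $r$ nor the moment need be known.

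*Proof.* Let $F_j$ consist of all distributions with zero mean, $E\|Z\|^2=1$ and $E\|Z\|^{2+1/j}\le j$. These sets are closed by uniform integrability, and they cover the subfamily. They are $\alpha$-rigid for every $\alpha$, because means and variances add under convolution.

The full family is Borel. Let $\gamma$ be the distribution $\gamma_\sigma$ with $p\sigma^2=1/2$. Let $\mathcal K$ be the compact convex set of distributions with zero mean, $E\|Z\|^2\le1$, and a density not exceeding the maximum of that of $\gamma$. The second moment is lower semicontinuous, so $\mathcal K\cap\mathcal N$ is a $G_\delta$ subset of $\mathcal K$. It is dense, since mixing in a wide normal distribution with a small weight raises the second moment to one.

If countably many closed sets cover $\mathcal N$, then by Baire's theorem one of them, $F$, contains a non-empty relatively open subset of $\mathcal K$. Take a member of $\mathcal N$ in this subset and mix in $\gamma$ with a small weight. We obtain $N\in F$ with second moment less than one and arbitrarily close to one. Then $N*\gamma_\tau\in\mathcal N$ for a correspondingly small $\tau>0$. Thus $F$ is not $\alpha$-rigid for any $\alpha$. □

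## 6. Gaussian noise

For Gaussian noise we can say exactly how much must be known about the variance.

**Theorem 7**
Let $\mathcal N=\{\gamma_\sigma:\sigma\in\Sigma\}$, where $\Sigma\subset(0,\infty)$ is a Borel set. Then (a)–(d) hold if and only if no point of $\Sigma$ is the limit of a strictly decreasing sequence in $\Sigma$.

*Proof.* The equality $\gamma_\sigma*W=\gamma_{\sigma'}$ means that $\sigma'\ge\sigma$ and $W=\gamma_\tau$ with $\tau^2=\sigma'^2-\sigma^2$. If $\sigma\in\Sigma$ is a limit from the right, no $\alpha$-rigid set contains $\gamma_\sigma$. If every point is isolated from the right, then $\Sigma$ is countable and each singleton $\{\gamma_\sigma\}$ is $\alpha$-rigid for all $\alpha$. □

For instance, $M2$ can be identified if $\Sigma=\{1\}\cup\{1-1/k:k\ge2\}$, but not if $\Sigma=\{1\}\cup\{1+1/k:k\ge2\}$.

In the systems constructed in § 4, the distribution of $\Phi(U)$ may be singular. For Gaussian noise the failure does not depend on this.

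**Theorem 8**
Let $U$ be uniform on $A$ and let $0<\sigma_0<\sigma_1$. No estimate of $\Phi^{-1}$ is consistent for all systems in which $Z\sim\gamma_\sigma$ with $\sigma\in[\sigma_0,\sigma_1]$, $\Phi$ is integrable and invertible, and $\Phi(U)$ has a density.

*Proof.* Suppose that $G_n$ is such an estimate. Let $\mathcal F$ be the set of $\Phi\in L^1(A;R^p)$ for which $\Phi(U)$ has a density $f_\Phi$. It is complete in the metric $\|\Phi-\Phi'\|_1+\|f_\Phi-f_{\Phi'}\|_1$.

Its invertible members form the $G_\delta$ set $\{\iota=0\}$, which is dense. To see this, divide $R^p$ into small cubes. On each preimage of positive measure, use the isomorphism theorem to replace $\Phi$ by an injection into the same cube with the same image measure.

Write $P_{\Phi,\sigma}$ for the distribution of the sample. It depends continuously on $(\Phi,\sigma)$ in total variation, so

$$D_n(\Phi,\sigma)=\int P_{\Phi,\sigma}\{g_n(x)\ge1/4\}f_\Phi(x)\,dx$$

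is continuous on $\mathcal F\times[\sigma_0,\sigma_1]$. By consistency, $D_n\to3/4$ whenever $\Phi$ is invertible. Baire's theorem gives a contradiction once we show that, for every $n_0$, the open set $\bigcup_{n\ge n_0}\{D_n<1/2\}$ is dense.

Fix $(\Phi,\sigma)$ with $\sigma<\sigma_1$, and $0<\eta<1/8$. Choose $\tau>0$ such that

$$\sigma'=(\sigma^2+\tau^2)^{1/2}\le\sigma_1,\qquad m(\gamma_\tau)<\eta,\qquad\|f_\Phi*\gamma_\tau-f_\Phi\|_1<\eta.$$

Form $\Phi'$ by (4.1), taking $a$, then $b$, then $\beta$ small enough that

$$\int_Sf_\Phi<\eta,\qquad\|\Phi'-\Phi\|_1<\eta,\qquad\|f_{\Phi'}*\gamma_\tau-f_\Phi*\gamma_\tau\|_1<\eta.$$

By (4.3) there is an $n\ge n_0$ with

$$\int P_{\Phi',\sigma'}\{g_n(x)\ge1/4\}f_\Phi(x)\,dx<2\eta. \tag{6.1}$$

Let $\bar\Phi_l$ be the average of $\Phi'$ over dyadic cubes of side $2^{-l}$. Let $\Lambda$ carry the uniform distribution on $A$ to $\gamma_\tau$, and put

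$$\Phi_l(u)=\bar\Phi_l(u)+\Lambda(2^lu-\lfloor2^lu\rfloor).$$

The second term, evaluated at $U$, is independent of the cube containing $U$. Consequently $f_{\Phi_l}\to f_{\Phi'}*\gamma_\tau$ in $L^1$, and $\Phi_l$ is within $4\eta$ of $\Phi$ in $\mathcal F$ for large $l$.

The same independence shows that $P_{\Phi_l,\sigma}\to P_{\Phi',\sigma'}$ weakly. These distributions have uniformly bounded densities, so they converge on every Borel set. By (6.1) and dominated convergence,

$$\limsup_lD_n(\Phi_l,\sigma)\le2\eta+\|f_{\Phi'}*\gamma_\tau-f_\Phi\|_1<4\eta<1/2 .$$

Since $\eta$ is arbitrary, the set is dense. □

## 7. Final remarks

The obstruction concerns the second submodel, not the input–output behaviour of the cascade. Assume finite second moments of $X$ and $Y$, and let $\Phi_n$ and $\Psi_n$ be universally mean-square consistent. Let $e$ be a homeomorphism of $R^p$ onto $(0,1)^p$. Submodel $M1$ may transmit

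$$\xi=n^{-1}\big(\lfloor n\Phi_n(u)\rfloor+e(u)\big),$$

and $M2$ may read $u$ from the fractional part of $n\xi$ and return $\Psi_n(u,v)$. The mean quality of this pair tends to the optimum, whatever the noise. When (R) fails, however, no procedure can guarantee that its second submodel works when fed with the true signal $\Phi(U)$.

Our positive results give convergence in probability at a random operating point, and hence in mean square for bounded $Y$. They give no rate. We have not determined the families for which convergence at almost every fixed point is attainable, nor treated noise which depends on the input or has no density.
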